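# Sharp Discount Thresholds for Existence without Convexity in a Class of Infinite Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when convexity of the integrand in Lykina's existence theorem can be weakened to quasiconvexity, for data that are locally Lipschitz in time and state. It is necessary that the weight in the objective be Lipschitz on no set of positive measure. Let such a weight decay at exponential rate $\rho>0$, and let $\gamma\le1$ be the supremum of its Hölder exponents on sets of positive measure. Consider $L$-Lipschitz dynamics, bounded Lipschitz integrands and a state constraint that holds automatically. All these problems are solvable if $\rho>\gamma L$, and we construct an unsolvable one if $\rho<\gamma L$. For a scalar control and dynamics with locally Lipschitz state derivatives, the threshold is $\gamma L/2$. If the state is scalar and the majorant is locally bounded away from zero, the necessary condition alone is sufficient, even when the constraint is active. The last statement fails in the plane for every weight.

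**Keywords** Infinite horizon · Optimal control · Existence without convexity · Weight function · Discount rate · Counterexample

## 1 Introduction

The standard existence theorems for infinite horizon control problems combine a condition at infinity with a convexity condition. The condition at infinity has been weakened several times, see Balder [1], Dmitruk and Kuz'kina [2] and Besov [3]. Lykina [4] obtains it from a pointwise majorant of the state in a weighted Lebesgue space. All these theorems require a convex extended velocity set. For control-affine dynamics with an injective control matrix, this means that the integrand is convex in the control. The extension to nonconvex integrands is proposed in the conclusions of [4].

On bounded intervals, convexity can be omitted for systems that are linear in the state with a linear or concave state cost [5, 6], and for generic data [7]. Another approach, going back to McShane [8], excludes chattering of a relaxed solution by necessary conditions, see also [9]. The closest recent result is due to Coron, Deng and Zhang [10]. They prove existence on a bounded interval, without state constraints, under a Palais–Smale condition. They verify it for finite control sets when the Hamiltonian has a unique maximizer almost everywhere along all limiting extremals.

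Our starting point is a feature of the setting in [4]. The objective contains a weight $\widetilde\nu$ that is only assumed to be positive and continuous. For convex integrands it can be absorbed into the integrand [4, Remark 2.4(b)]. We show that, when the other data are locally Lipschitz in time and state, this weight decides whether convexity can be replaced by quasiconvexity, i.e. by convexity of the sublevel sets. Call $\widetilde\nu$ *rough* if it is Lipschitz on no set of positive measure. The main results are the following.

- If $\widetilde\nu$ is not rough, the replacement is impossible already for a scalar state (Theorem 5.1). This covers every monotone weight. If $\widetilde\nu$ is rough, it is possible for a scalar state and any majorant locally bounded away from zero (Theorem 4.1).
- Let $\widetilde\nu$ be rough, with discount rate $\rho$ and Hölder index $\gamma$. Consider, in any dimension, $L$-Lipschitz dynamics, bounded Lipschitz integrands and a majorant respected by all trajectories. Existence holds for $\rho>\gamma L$ and fails in general for $\rho<\gamma L$. For a scalar control and dynamics with locally Lipschitz state derivatives, the threshold is $\gamma L/2$ (Theorems 4.2 and 5.2).
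- The smaller threshold does not extend to arbitrarily many controls (Theorem 5.3). With an active state constraint in the plane, no weight guarantees existence (Theorem 5.4).

Several ingredients are known. That a controller can exploit the fine oscillations of a known rough path was observed in [11]. The passage from calmness to a multiplier is classical [12], as is the role of $\rho/L$ as a Hölder exponent of discounted value functions [13, Chap. III]. A second state variable that accumulates the chattering error was used in [14] to obstruct relaxation on the half-line. To our knowledge, the characterization of the weights and the two thresholds are new.

Section 2 fixes the problem and its relaxation. Section 3 shows that chattering forces regularity of the weight. Section 4 derives the existence theorems, and Sect. 5 contains the matching counterexamples. A resource allocation model is treated in Sect. 6, and Sect. 7 concludes.

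## 2 Preliminaries

### 2.1 Definitions and Notations

Let $\mathbb R^+=[0,\infty[$. As in [4], a *weight* is a continuous positive function on $\mathbb R^+$, and a *density* is an integrable weight. The space $L_p^n(\mathbb R^+,\nu)$ is the Lebesgue space of the measure $\nu(t)\,dt$, and $W_p^{1,n}(\mathbb R^+,\nu)$ consists of the functions that belong to it together with their derivatives. All integrals are Lebesgue integrals. The letters $C,c$ denote positive constants that may change from line to line.

**Definition 2.1** Let $\widetilde\nu$ be a weight.

(a) For $0<\alpha\le1$, it is *$\alpha$-regular* if its restriction to some set of positive measure is Hölder continuous of order $\alpha$. It is *rough* if it is not $1$-regular.

(b) Its *index* $\gamma\in[0,1]$ is the supremum of all $\alpha$ for which it is $\alpha$-regular, with $\gamma=0$ if there is none.

(c) It has *discount rate* $\rho\in\,]0,\infty[$ if $t^{-1}\ln\widetilde\nu(t)\to-\rho$ as $t\to\infty$.

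A weight of index less than one is rough. The next lemma supplies examples.

**Lemma 2.1** *Let $W$ be a fractional Brownian motion with Hurst parameter $H\in\,]0,1[$, and let $\sigma\ne0$, $\rho>0$. Almost surely, $\widetilde\nu(t)=\exp(-\rho t+\sigma W_t)$ is locally Hölder continuous of every order below $H$, has discount rate $\rho$, and has index $H$.*

*Proof* The Hölder continuity and $W_t/t\to0$ are standard. For rational $\alpha>H$ and $N\in\mathbb N$, let $X_j$ be the measure of the set of $t\in[0,N]$ with $|W_{t+2^{-j}}-W_t|\le N2^{-j\alpha}$. Its expectation is at most $N^22^{-j(\alpha-H)}$. Thus almost surely $X_j\to0$ for all such $\alpha,N$. If $\widetilde\nu$, and hence $W$, were $\alpha$-Hölder on a bounded set $E$ of positive measure, then for large $N$ we would have $X_j\ge\operatorname{meas}(E\cap(E-2^{-j}))\to\operatorname{meas}E$. □

### 2.2 Infinite Horizon Optimal Control Problem

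The problem $(P_\infty)$ of [4] is to minimize

$$J(x,u)=\int_0^\infty r(t,x(t),u(t))\,\widetilde\nu(t)\,dt \tag{1}$$

over $(x,u)\in W_p^{1,n}(\mathbb R^+,\nu)\times L_p^m(\mathbb R^+,\nu)$, subject to

$$\dot x=f(t,x,u):=A(t,x)+B(t,x)u,\qquad x(0)=x_0,\qquad u(t)\in U\ \text{ a.e.}, \tag{2}$$

$$|x(t)|\le\beta(t)\quad\text{a.e.} \tag{3}$$

Here $1<p<\infty$, $\nu$ is a density, $\beta\in L_p(\mathbb R^+,\nu)$, and $U\subset\mathbb R^m$ is compact and convex.

**Assumption 2.1** *The functions $A,B,r$ are continuous, and locally Lipschitz in $(t,\xi)$ uniformly in $v\in U$. With some $A_1\in L_1(\mathbb R^+)$,*

$$|f(t,\xi,v)|\le C(1+|\xi|),\qquad |r(t,\xi,v)|\,\widetilde\nu(t)\le A_1(t)+C|\xi|^p\nu(t) \tag{4}$$

*on $\mathbb R^+\times\mathbb R^n\times U$. An admissible pair exists.*

By (4), every solution of (2) and (3) lies in the required spaces and has finite cost. Convexity is replaced by the following condition.

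**Assumption 2.2** *For every $(t,\xi)$, either $r(t,\xi,\cdot)$ is quasiconvex on $U$, or $\min\{n,m\}=1$ and the set of its minimizers on $U$ is connected.*

**Definition 2.2** Fix a weight $\widetilde\nu$ and $L>0$.

(a) $\mathcal K_1(L)$ is the class of problems with this weight that satisfy Assumptions 2.1 and 2.2 and the following conditions:

- $f(t,\cdot,v)$ is $L$-Lipschitz in some fixed norm on $\mathbb R^n$;
- $r$ is bounded, and Lipschitz in $\xi$ uniformly in $(t,v)$;
- every solution of (2) satisfies (3).

(b) $\mathcal K_2(L)$ is the subclass in which $m=1$ and the derivatives $A_\xi,B_\xi$ exist and are locally Lipschitz in $(t,\xi)$.

### 2.3 Relaxed Controls

Assumption 2.1 is in force until the end of Sect. 4. A *relaxed control* is a measurable family $\mu=(\mu_t)$ of probability measures on $U$. Let $u_\mu(t)$ be the barycenter of $\mu_t$ and $x_\mu$ the corresponding solution of (2). We call $\mu$ admissible if $x_\mu$ satisfies (3), and define $J(\mu)$ by integrating $r$ in (1) against $\mu_t$.

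On $[0,T]$, all trajectories are uniformly bounded and uniformly Lipschitz. Hence so are the functions $B(t,x_\mu(t))$. An integration by parts and Gronwall's lemma give

$$\max_{[0,T]}|x_\mu-x_{\mu'}|\le C_T\max_{t\le T}\Big|\int_0^t(u_\mu-u_{\mu'})\,dt'\Big|. \tag{5}$$

Every sequence of relaxed controls has a subsequence converging to a relaxed control, weakly\* in $L_1([0,T];C(U))^*$ for every $T$ [15, Chap. IV]. By (5), the trajectories then converge locally uniformly. By (3) and (4), the tails of the cost are uniformly small on the admissible set. Thus an optimal relaxed control $\bar\mu$ exists.

We fix $\bar\mu$, denote its trajectory and barycenter by $\bar x,\bar u$, and write

$$B_t=B(t,\bar x(t)),\qquad R_t(v)=r(t,\bar x(t),v).$$

For almost every $t$,

$$\bar\mu_t\ \text{ minimizes }\int R_t\,d\omega\ \text{ among probability measures }\omega\text{ on }U\text{ with }\int B_tv\,d\omega=B_t\bar u(t). \tag{6}$$

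Otherwise a measurable selection of minimizers would lower the cost without changing $\bar x$.

**Definition 2.3** A bounded set $E\subset\mathbb R^+$ of positive measure is a *mixing set* if there are $a<b$ and $\delta>0$ such that

$$\bar\mu_t\{R_t\le a\}\ge\delta,\qquad \bar\mu_t\{R_t\ge b\}\ge\delta\qquad(t\in E).$$

A subset of positive measure of a mixing set is again a mixing set.

**Lemma 2.2** *If Assumption 2.2 holds and there is no mixing set, then $(P_\infty)$ has an optimal solution.*

*Proof* Considering rational $a,b,\delta$, we see that for almost every $t$ the function $R_t$ equals a constant $c_t$ on $\operatorname{supp}\bar\mu_t$. It suffices to find $v\in U$ with $B_tv=B_t\bar u(t)$ and $R_t(v)\le c_t$. A measurable selection of such points is then an optimal control. In the quasiconvex case take $v=\bar u(t)$.

In the other case, $B_t$ has the same kernel as a linear functional $l$. If $l$ is constant on the support, any point of the support will do. Otherwise the support contains $v_\pm$ with $l(v_-)<l(\bar u(t))<l(v_+)$. If $R_t(v')<c_t$ for some $v'\in U$, a mixture of $v'$ with $v_-$ or $v_+$ contradicts (6). Thus $v_\pm$ minimize $R_t$. By connectedness, some minimizer satisfies $l(v)=l(\bar u(t))$. □

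## 3 A Regularity Result for the Weight

Given a mixing set $E\subset[0,T]$, let $\mathcal M(E)$ be the set of relaxed controls, admissible or not, that agree with $\bar\mu$ outside $E$. For $\mu\in\mathcal M(E)$ put

$$z_\mu(t)=\int_0^t(u_\mu-\bar u)\,dt',\qquad F(\mu)=\int_E\widetilde\nu(t)\int_UR_t\,d(\mu_t-\bar\mu_t)\,dt.$$

The maximum norm on $[0,T]$ is denoted by $\|\cdot\|$.

**Theorem 3.1** *Let $E$ be a mixing set, $K>0$ and $0<\kappa\le1$. Suppose that*

$$F(\mu)\ge-K\|z_\mu\|^\kappa \tag{7}$$

*for all $\mu\in\mathcal M(E)$ with sufficiently small $\|z_\mu\|$. Then $\widetilde\nu$ is $\alpha$-regular for every $\alpha\in\,]0,\kappa[$. If $\kappa=1$, it is $1$-regular.*

*Proof* Since $F$ is bounded, we may enlarge $K$ so that (7) holds on all of $\mathcal M(E)$.

**Step 1.** Suppose that $N>0$ and $\eta\ge0$ satisfy

$$F(\mu)+N\|z_\mu\|+\eta\ge0\qquad(\mu\in\mathcal M(E)). \tag{8}$$

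In $C([0,T];\mathbb R^m)\times\mathbb R$, the convex set of pairs $(z_\mu,F(\mu)+\eta)$ does not meet the open convex cone $\{(z,y):y<-N\|z\|\}$. Take a nonzero separating functional $(\lambda,c_0)$ that is nonpositive on the cone. It satisfies $|\lambda|([0,T])\le c_0N$, so we may assume $c_0=1$.

Put $q(t)=\lambda(]t,T])$. By Fubini's theorem,

$$F(\mu)+\int_Eq\cdot(u_\mu-\bar u)\,dt\ge-\eta\qquad(\mu\in\mathcal M(E)).$$

Define

$$H_t(v)=\widetilde\nu(t)R_t(v)+q(t)\cdot v,\qquad \Delta(t)=\int H_t\,d\bar\mu_t-\min_UH_t\ge0.$$

Choosing for $\mu_t$, $t\in E$, the Dirac measure at a measurable minimizer of $H_t$, we obtain

$$|\lambda|([0,T])\le N,\qquad\int_E\Delta\,dt\le\eta. \tag{9}$$

**Step 2.** Let $t,t'\in E$ with $\widetilde\nu(t)\ge\widetilde\nu(t')$. By Definition 2.3 there are $v,v'\in U$ with

$$R_t(v)\ge b,\quad H_t(v)\le\min H_t+\frac{\Delta(t)}\delta,\qquad R_{t'}(v')\le a,\quad H_{t'}(v')\le\min H_{t'}+\frac{\Delta(t')}\delta.$$

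Compare $v$ with $v'$ at both times and add. This gives

$$\widetilde\nu(t)[R_t(v)-R_t(v')]-\widetilde\nu(t')[R_{t'}(v)-R_{t'}(v')]+(q(t)-q(t'))\cdot(v-v')\le\frac{\Delta(t)+\Delta(t')}\delta.$$

Both square brackets differ from $R_t(v)-R_{t'}(v')\ge b-a$ by at most $C|t-t'|$. Therefore

$$|\widetilde\nu(t)-\widetilde\nu(t')|\le C\big(|t-t'|+|q(t)-q(t')|+\Delta(t)+\Delta(t')\big)\qquad(t,t'\in E), \tag{10}$$

where $C$ does not depend on $N$ and $\eta$.

**Step 3.** If $\kappa=1$, take $N=K$ and $\eta=0$. Then $\Delta=0$ almost everywhere on $E$. The maximal function $\sup_{h>0}h^{-1}|\lambda|([t-h,t+h])$ is finite almost everywhere. Choose a subset of $E$ of positive measure on which it is bounded and $\Delta=0$. By (10), $\widetilde\nu$ is Lipschitz there.

If $\kappa<1$, put $h_j=2^{-j}T$ for $j\ge0$. Since $y^\kappa\le h_j^\kappa+h_j^{\kappa-1}y$ for $y\ge0$, condition (8) holds with $N=Kh_j^{\kappa-1}$ and $\eta=Kh_j^\kappa$. Let $\lambda_j,\Delta_j$ be given by Step 1. For $\alpha<\kappa$ set

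$$S(t)=\sum_{j\ge0}h_j^{-\alpha}\big(|\lambda_j|([t-h_j,t+h_j])+\Delta_j(t)\big).$$

By (9), $\int_ES\,dt\le3K\sum_jh_j^{\kappa-\alpha}<\infty$. Hence $S$ is bounded on a set $E'\subset E$ of positive measure. For distinct $t,t'\in E'$, apply (10) with the index $j$ for which $h_j/2<|t-t'|\le h_j$. It yields $|\widetilde\nu(t)-\widetilde\nu(t')|\le Ch_j^\alpha\le C|t-t'|^\alpha$. □

## 4 Existence Theorems

**Theorem 4.1** *Let $n=1$, let Assumptions 2.1 and 2.2 hold, and let $\beta$ have a positive essential infimum on every bounded interval. If $\widetilde\nu$ is rough, then $(P_\infty)$ has an optimal solution.*

*Proof* By Lemma 2.2, it suffices to exclude a mixing set $E'\subset[0,T]$.

**Step 1.** For almost every $t\in E'$, the function $v\mapsto B_tv$ is not constant on $\operatorname{supp}\bar\mu_t$. Otherwise the cheapest point of the support would contradict (6). After shrinking $E'$, we thus have $\delta_1>0$ and measurable $v_\pm(t)\in U$ with

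$$\pm B_t(v_\pm(t)-\bar u(t))\ge\delta_1\qquad(t\in E').$$

Let $\beta\ge b_0>0$ almost everywhere on $[0,T]$. Choose an interval $[t_0,t_3]\subset[0,T]$ that meets $E'$ in positive measure and on which $\bar x$ oscillates by less than $b_0/2$. Replacing $x$ by $-x$ if necessary, we have $\bar x\ge-b_0/2$ there. On this interval, every function between $\bar x-b_0/2$ and $\bar x$ satisfies (3).

Split $E'\cap[t_0,t_3]$ by points $t_1<t_2$ into three consecutive sets $E_1,E,E_2$ of positive measure.

**Step 2.** Let $\mu\in\mathcal M(E)$ with $h=\|z_\mu\|$ small. Let $\mu'$ equal $\mu$, except that

$$\mu'_t=(1-\epsilon_1)\bar\mu_t+\epsilon_1\delta_{v_-(t)}\ \text{ on }E_1,\qquad \mu'_t=(1-\epsilon_2)\bar\mu_t+\epsilon_2\delta_{v_+(t)}\ \text{ on }E_2.$$

The difference $d=x_{\mu'}-\bar x$ solves $\dot d=k(t)d+B_t(u_{\mu'}-\bar u)$, where the difference quotient $k$ is bounded independently of $\mu'$. Thus

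$$d(t)=\int_0^t\exp\Big(\int_{t'}^tk\Big)B_{t'}\,(u_{\mu'}-\bar u)(t')\,dt'.$$

With a constant $C_1$ independent of $\mu,\epsilon_1,\epsilon_2$, the three sets contribute to this integral as follows.

- The contribution of $E_1$ lies in $[-C_1\epsilon_1,0]$ and is at most $-\epsilon_1/C_1$ for $t\ge t_1$.
- The contribution of $E$ vanishes for $t\le t_1$. By an integration by parts, its modulus is at most $C_1h$.
- The contribution of $E_2$ vanishes for $t\le t_2$, lies in $[0,C_1\epsilon_2]$, and is at least $\epsilon_2/C_1$ at $t_3$.

Take $\epsilon_1=C_1^2h$ and $\epsilon_2=C_1^2(h+\epsilon_1)$. Then $\|d\|\le Ch$, $d\le0$ on $[t_0,t_2]$, and $d(t_3)\ge0$.

Use $\mu'$ up to the first zero of $d$ in $[t_2,t_3]$, and $\bar\mu$ afterwards. For small $h$ this control is admissible by Step 1. Its cost is at most $J(\bar\mu)+F(\mu)+Ch$. Hence (7) holds with $\kappa=1$, and Theorem 3.1 contradicts roughness. □

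**Theorem 4.2** *Let $\widetilde\nu$ be rough, with index $\gamma$ and discount rate $\rho$, and let $s\in\{1,2\}$. If $s\rho>\gamma L$, then every problem in $\mathcal K_s(L)$ has an optimal solution.*

*Proof* If $\gamma=1$, put $\kappa=1$. Otherwise choose $\kappa\in\,]\gamma,1[$ with $\kappa L<s\rho$. Suppose that $E\subset[0,T]$ is a mixing set. By Theorem 3.1 and Lemma 2.2, it suffices to prove (7), possibly after shrinking $E$. Put $\theta=\kappa/s$, so that $\int_0^\infty e^{\theta Lt}\widetilde\nu\,dt<\infty$.

**Step 1.** Every $\mu\in\mathcal M(E)$ is admissible. The difference $d=x_\mu-\bar x$ satisfies $|d(t)|\le Ce^{Lt}|d(T)|$ for $t\ge T$. Since $r$ is bounded and Lipschitz in $\xi$, it is uniformly $\theta$-Hölder in $\xi$. Together with (5), this gives

$$0\le J(\mu)-J(\bar\mu)\le F(\mu)+C\|z_\mu\|+C|d(T)|^\theta. \tag{11}$$

For $s=1$, (7) follows from (5) and (11). From now on let $s=2$.

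**Step 2.** Write $z=z_\mu$, which is scalar, and $h=\|z\|$. With the derivatives evaluated along $\bar x$,

$$\dot d=(A_\xi+\bar uB_\xi)d+B_t\dot z+\dot zB_\xi d+O(h^2)\qquad\text{on }[0,T].$$

Let $\Psi$ be the fundamental matrix of $A_\xi+\bar uB_\xi$. The matrix $P=\Psi^{-1}B_\xi$ is Lipschitz in $t$. The function $\zeta=d-B_tz$ satisfies $\zeta(0)=0$ and $\dot\zeta=O(h)$. Integrating both terms by parts, we find

$$\int_0^T\dot z\,Pd\,dt=\int_0^TPB_t\,\frac{d}{dt}\frac{z^2}2\,dt+\int_0^T\dot z\,P\zeta\,dt=O(h^2).$$

Consequently,

$$d(T)=\Psi(T)\,\Lambda\dot z+O(h^2),\qquad\text{where }\ \Lambda w:=\int_E\Psi^{-1}B_t\,w\,dt. \tag{12}$$

Another integration by parts gives $|\Lambda\dot z|\le Ch$.

**Step 3.** On $E$ the measure $\bar\mu_t$ is not a Dirac measure, so $\bar u(t)$ is interior to the interval $U$. We may assume from the outset that $[\bar u(t)-\delta_1,\bar u(t)+\delta_1]\subset U$ on $E$ for some $\delta_1>0$.

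The operator $\Lambda:L_\infty(E)\to\mathbb R^n$ has a bounded right inverse on its range. Hence there is $w\in L_\infty(E)$ with $\Lambda w=\Lambda\dot z$ and $|w|\le C_1h$. For small $h>0$, put $\epsilon=C_1h/\delta_1$ and define $\mu'\in\mathcal M(E)$ on $E$ by

$$\mu'_t=(1-\epsilon)\mu_t+\epsilon\,\delta_{v(t)},\qquad v=\bar u-\frac{1-\epsilon}\epsilon\,w\in U.$$

Then $\dot z_{\mu'}=(1-\epsilon)(\dot z-w)$. Therefore $\Lambda\dot z_{\mu'}=0$, $\|z_{\mu'}\|\le Ch$ and $|F(\mu')-F(\mu)|\le Ch$. Applying (11) and (12) to $\mu'$ yields

$$F(\mu)\ge-Ch-Ch^{2\theta}\ge-Ch^\kappa.$$

For $h=0$, (7) follows directly from (5) and (11). □

## 5 Lower Bounds and Counterexamples

Throughout this section $\nu(t)=e^{-t}$ and $p$ is arbitrary. Except in Theorem 5.3 and Remark 5.2(a), we take $U=[-1,1]$. We use the functions

$$g(v)=v+\frac{1-v^2}4,\qquad\psi_s(\xi)=\Big(\frac{|\xi|}{\sqrt{1+\xi^2}}\Big)^s\quad(s=1,2).$$

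The function $g$ is strictly increasing on $U$, hence quasiconvex. Both $\psi_s$ are $1$-Lipschitz and bounded by one.

The first lemma bounds what a controller can gain from the oscillations of the weight. The second bounds from below what is lost later through instability.

**Lemma 5.1** *Let $\widetilde\nu$ be $\alpha$-regular. There are $T,C_0>0$, a smooth $\chi:\mathbb R^+\to[0,1]$ vanishing on $[T,\infty[$, and a control $\hat u$ vanishing on $[T,\infty[$ with the following properties, where $J_0=\int\chi\widetilde\nu\hat u\,dt$ and $d_u(t)=\int_0^t(u-\hat u)\,dt'$.*

*(a) Every control $u$ satisfies*

$$\int\chi\widetilde\nu\,g(u)\,dt+C_0\Big(\int_0^T|d_u|\,dt\Big)^\alpha>J_0.$$

*(b) There are controls $u_j$ with $-2/j\le d_{u_j}\le0$ and $\int\chi\widetilde\nu\,g(u_j)\,dt\to J_0$.*

*Proof* Let $\widetilde\nu$ be $\alpha$-Hölder on a bounded set $Z$ of positive measure. Choose $T$ and $\chi$ with $\chi=1$ on $Z$. Extend $\widetilde\nu|_Z$ to an $\alpha$-Hölder function on $\mathbb R^+$, and let $q$ be its product with $\chi$. Put $\hat u=-\operatorname{sgn}(\chi\widetilde\nu-q)$, which vanishes on $Z$. Since $(\chi\widetilde\nu-q)(u-\hat u)\ge0$,

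$$\int\chi\widetilde\nu\,g(u)\,dt-J_0\ge\int_0^Tq\,\dot d_u\,dt+\frac14\int\chi\widetilde\nu\,(1-u^2)\,dt. \tag{13}$$

Let $a=\int_0^T|d_u|\,dt\le T^2$. If $a=0$, then $u=0$ almost everywhere on $Z$, and the right side of (13) is positive.

If $a>0$, let $q_h$ be the piecewise linear interpolant of $q$ on a uniform partition of $[0,T]$ with mesh $h$ comparable to $a$. Then $|q-q_h|\le Ch^\alpha$ and $|\dot q_h|\le Ch^{\alpha-1}$. As $d_u(0)=q_h(T)=0$, we obtain

$$\Big|\int_0^Tq\,\dot d_u\,dt\Big|\le C(h^\alpha+h^{\alpha-1}a)\le Ca^\alpha.$$

This proves (a). For (b), let $u_j$ take on each interval $[i/j,(i+1)/j]$ first the value $-1$ and then $1$, with the same integral as $\hat u$. Then $g(u_j)=u_j$, and $u_j\to\hat u$ weakly\*. □

**Lemma 5.2** *Let $\theta,T,\pi_0>0$ and $\widetilde\nu(t)\ge ce^{-\theta Lt}$. There is $c'>0$ such that, for every measurable $\pi:\mathbb R^+\to[0,\pi_0]$, the solution of $\dot y=L(\tanh y+\pi)$, $y(0)=0$, satisfies*

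$$\int_0^\infty\psi_2(y)\,\widetilde\nu\,dt\ge c'\Big(\int_0^T\pi\,dt\Big)^\theta.$$

*Proof* We may assume $a=\int_0^T\pi\,dt>0$. Since $\frac d{dt}\sinh y\ge L(\sinh y+\pi)$, we have $\sinh y(t)\ge La\,e^{L(t-T)}$ for $t\ge T$. Thus $\sinh y\ge LT\pi_0$ after the time $\tau=T+L^{-1}\ln(T\pi_0/a)$. The integral is therefore at least a constant times $e^{-\theta L\tau}$, which is a constant times $a^\theta$. □

In the next two proofs, $\hat x(t)=\int_0^t\hat u\,dt'$.

**Theorem 5.1** *Let $\widetilde\nu$ be a weight that is not rough.*

*(a) There is a problem without optimal solution that satisfies Assumptions 2.1 and 2.2, with $n=m=1$, with $A,B,r$ of class $C^\infty$, and with a Lipschitz majorant $\beta\ge1$.*

*(b) For every $L>0$, the class $\mathcal K_2(L)$ contains a problem without optimal solution.*

*Proof* Apply Lemma 5.1 with $\alpha=1$. Let $\dot x=u$, and let $\chi_1\ge0$ be smooth, compactly supported and equal to one on $[0,T]$. For (a) take

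$$x_0=T+2,\qquad\beta=x_0+\hat x,\qquad r=\chi(t)g(v)-M\chi_1(t)\xi.$$

Admissibility forces $d_u\le0$. Up to an additive constant, the cost is then $\int\chi\widetilde\nu g(u)\,dt+M\int\chi_1\widetilde\nu|d_u|\,dt$. For large $M$ this always exceeds $J_0$. It tends to $J_0$ along the admissible controls $u_j$.

For (b) take $x_0=0$, $\beta=1+t$ and $r=\chi(t)g(v)+M\chi_1(t)\psi_1(\xi-\hat x(t))$. The same argument applies, because $\psi_1(d_u)\ge c|d_u|$ on $[0,T]$. □

**Theorem 5.2** *Let $\widetilde\nu$ be any weight with index $\gamma$ and discount rate $\rho$, and let $s\in\{1,2\}$. If $s\rho<\gamma L$, then $\mathcal K_s(L)$ contains a problem with $n=2$ and $m=1$ that has no optimal solution.*

*Proof* Choose $\alpha$ with $\alpha L>s\rho$ such that $\widetilde\nu$ is $\alpha$-regular. For $\theta=\alpha/s$ we have $\widetilde\nu\ge ce^{-\theta Lt}$. With the objects of Lemma 5.1, consider

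$$\dot x_1=u,\qquad\dot x_2=L\big(\tanh x_2+\psi_s(x_1-\hat x(t))\big),\qquad x(0)=0,$$

$$r=\chi(t)g(v)+M\psi_2(\xi_2),\qquad\beta(t)=(1+2L)(1+t).$$

The dynamics is $L$-Lipschitz in the norm $|\xi_1|+|\xi_2|$, and the problem belongs to $\mathcal K_s(L)$.

On $[0,T]$ we have $\psi_s(d_u)\ge c|d_u|^s$. Lemma 5.2 and Jensen's inequality give

$$\int_0^\infty\psi_2(x_2)\,\widetilde\nu\,dt\ge c\Big(\int_0^T|d_u|\,dt\Big)^{s\theta}=c\Big(\int_0^T|d_u|\,dt\Big)^\alpha.$$

For large $M$, Lemma 5.1(a) shows that $J>J_0$ for every control. Along $u_j$, the component $x_2$ tends to zero locally uniformly. Hence $J\to J_0$ by Lemma 5.1(b) and dominated convergence. □

*Remark 5.1*

(a) The proof also covers $s\rho=\gamma L$, provided that $\widetilde\nu$ is $\gamma$-regular and $\widetilde\nu\ge ce^{-\rho t}$.

(b) If $\widetilde\nu$ is $\alpha$-Hölder on $[0,1]$, one can take $T=1$, $q=\chi\widetilde\nu$ and $\hat u=0$. For $s=2$, the dynamics is then autonomous and analytic, and $r$ is of class $C^\infty$. For the weights of Lemma 2.1, additional differentiability of the data thus does not lower the threshold $\gamma L/2$.

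The case $s=1$ shows that the smaller threshold needs smoothness in the state. It also needs a restriction on the number of controls. The reason is that a convex control set of high dimension can store the values of $1/\widetilde\nu$ and so cancel the roughness of the weight.

**Theorem 5.3** *Let $\widetilde\nu$ have discount rate $\rho$ and be Hölder continuous of order $\alpha\le1$ on $[0,1]$. If $\rho<\alpha L$, then there is a problem with $n=2$ and without optimal solution that satisfies all requirements of $\mathcal K_2(L)$ except $m=1$.*

*Proof* Choose an integer $N\ge2$ such that $s=1+3/N$ satisfies $s\rho<\alpha L$. Put $\theta=\alpha/s$ and $b=2^{-1-1/N}$.

**Step 1.** Let $Z$ be the compact set of all $t\in[0,1/2]$ with $\operatorname{dist}(t,2^{-j}\mathbb Z)\ge\delta_0b^j$ for every $j\ge1$. Since $\sum_j(2b)^j<\infty$, it has positive measure for small $\delta_0>0$. Denote the binary digits of $t\in Z$ by $t_j$, and put

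$$Q_i(t)=\sum_{j\equiv i\ (\mathrm{mod}\ N)}t_jb^j,\qquad i=1,\dots,N.$$

If $t,\tau\in Z$ first differ in digit $j$, then $2\delta_0b^j\le|t-\tau|\le2^{1-j}$ and $|Q(t)-Q(\tau)|\le2b^j$. Thus $Q$ is Lipschitz on $Z$. Extend it to a bounded Lipschitz map $\mathbb R^+\to\mathbb R^N$.

Let $i(j)\in\{1,\dots,N\}$ be the residue of $j$, and let $S_j$ be the set of numbers

$$\tfrac23b^j+\sum_{1\le l<j,\ l\equiv j\ (\mathrm{mod}\ N)}\epsilon_lb^l,\qquad\epsilon_l\in\{0,1\}.$$

It has at most $2^{j/N}$ elements. Hence

$$\Phi(y)=\sum_{j\ge1}4^{-j/N}\sum_{a\in S_j}|y_{i(j)}-a|$$

is a convex Lipschitz function on $\mathbb R^N$. For $\tau\in Z$, let $\ell_\tau$ be the affine function obtained by replacing each $|y_i-a|$ by $\operatorname{sgn}(Q_i(\tau)-a)(y_i-a)$. Then $\ell_\tau\le\Phi$ term by term, with equality at $Q(\tau)$.

Suppose again that $t,\tau\in Z$ first differ in digit $j$. The later digits contribute at most $b^j/3$ to $Q_{i(j)}$. Therefore $Q_{i(j)}(t)$ and $Q_{i(j)}(\tau)$ lie on opposite sides of a point of $S_j$, each at distance at least $b^j/3$. It follows that

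$$\Phi(Q(t))-\ell_\tau(Q(t))\ge\tfrac23\,4^{-j/N}b^j=\tfrac23\,2^{-js}\ge c|t-\tau|^s. \tag{14}$$

**Step 2.** Identify affine functions on $\mathbb R^N$ with vectors in $\mathbb R^{N+1}$. Let $D$ be the closed convex hull of the points $(1/\widetilde\nu(\tau),\ell_\tau)$, $\tau\in Z$. Take the compact convex set $U=[0,1]\times D$, with elements $v=(v_1,v_2,\ell)$. Define

$$k(t,\ell)=\max_{(v_2',\ell')\in D}\ell'(Q(t))-\ell(Q(t)),\qquad\delta(t)=\min\{1,\operatorname{dist}(t,Z)\},$$

$$\pi(t,v)=k(t,\ell)+\delta(t)v_1.$$

The function $\pi$ is nonnegative, bounded, affine in $v$ and Lipschitz in $t$.

For $t\in Z$ the maximum equals $\Phi(Q(t))$. By (14) and the Hölder continuity of $1/\widetilde\nu$, the inequality

$$|v_2-1/\widetilde\nu(t)|^{1/\theta}\le Ck(t,\ell)\qquad(t\in Z)$$

holds at the points generating $D$. Its left side is convex and its right side is affine, so it holds on all of $D$.

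Comparison with a nearest point of $Z$ now gives $|v_2-1/\widetilde\nu(t)|\le C(k(t,\ell)+\delta(t))^\theta$ on $[0,1]$. This also holds on $[1,2]$, where $\delta\ge1/2$. Since $v_1\le v_1^\theta\le1$, we obtain

$$v_1\,|v_2-1/\widetilde\nu(t)|\le C\pi(t,v)^\theta\qquad(0\le t\le2,\ v\in U). \tag{15}$$

**Step 3.** Let $\chi\ge0$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty[$. Put $\hat x(t)=\frac12\operatorname{meas}(Z\cap[0,t])$ and consider

$$\dot x_1=u_1,\qquad\dot x_2=L\big(\tanh x_2+\pi(t,u)\big),\qquad x(0)=0,$$

$$r=-\chi(t)v_2v_1^2+M\big(\psi_1(\xi_1-\hat x(t))+\psi_2(\xi_2)\big),$$

with $\beta=C(1+t)$ and $C$ large. The integrand is quasiconvex in $v$, because $v_2>0$ and the sets $\{v_1>0,\ v_2\ge a/v_1^2\}$ are convex for $a>0$. The other requirements on the data are immediate.

We have

$$-\widetilde\nu v_2v_1^2=-v_1-\widetilde\nu v_1(v_2-1/\widetilde\nu)+\widetilde\nu v_2v_1(1-v_1).$$

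Multiply by $\chi$ and integrate along a process. With $d=x_1-\hat x$ and $J_0=-\frac12\operatorname{meas}Z$, the first term gives $J_0+\int\dot\chi\,d\,dt$. By (15) and Jensen's inequality, the second gives at least $-C(\int_0^2\pi\,dt)^\theta$. As $\theta L>\rho$, Lemma 5.2 applies. For large $M$ we conclude that

$$J\ge J_0+\int_0^2|d|\,dt+\int\chi\widetilde\nu\,u_2u_1(1-u_1)\,dt>J_0.$$

The last inequality is strict because $d=0$ on $[0,2]$ forces $u_1=1/2$ almost everywhere on $Z$.

Finally, select $(u_2(t),\ell(t))\in D$ measurably with $k(t,\ell(t))=0$. Let $u_1$ run through indicator functions of subsets of $Z$ converging weakly\* to $\frac12\mathbf 1_Z$. Then $\pi=0$ and $x_2=0$. The second and third terms of the decomposition vanish, and $d\to0$ uniformly. Hence $J\to J_0$. □

The last example shows that the hypothesis $n=1$ in Theorem 4.1 and the automatic validity of (3) in Theorem 4.2 cannot be omitted, however rough the weight is.

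**Theorem 5.4** *For every weight $\widetilde\nu$ there is a problem without optimal solution that satisfies Assumptions 2.1 and 2.2, with $n=2$, $m=1$, data $A,B,r$ of class $C^\infty$, and constant $\beta$. Given $L>0$, it can be chosen to meet all requirements of $\mathcal K_2(L)$ except the automatic validity of (3).*

*Proof* For $i=1,2$, let $\chi_i$ be smooth, positive on $]i-1,i[$, zero elsewhere, and of integral one. Let $y$ range over the $1$-Lipschitz functions on $[0,2]$ with $y(0)=0$, and put

$$c_*(a)=\inf\Big\{\int\chi_1\widetilde\nu\,\psi_2(y)\,dt:\max_{[0,1]}|y|\ge a\Big\},$$

$$\omega(b)=\sup\Big\{\Big|\int\chi_2\widetilde\nu\,\dot y\,dt\Big|:\int\chi_2\psi_2(y)\,dt\le b\Big\}.$$

Both functions are nondecreasing. By the Arzelà–Ascoli theorem, $c_*(a)>0$ for $0<a\le1$, and $\omega(b)\to0$ as $b\to0$.

Take an even smooth function $\eta$, nondecreasing on $\mathbb R^+$, with $\eta=0$ on $[0,1/2]$ and $\eta=1$ on $[1,\infty[$. Put $\varphi(\xi)=\sum_{j\ge0}\epsilon_j\eta(2^j\xi)$ with $\epsilon_j>0$. Then $\varphi(\xi)>0$ for $\xi\ne0$, and $\varphi(a)\le\sum_{j\ge k}\epsilon_j$ for $0\le a\le2^{-k}$. If the $\epsilon_j$ are small and decrease fast enough, $\varphi$ is smooth, $1$-Lipschitz, bounded by one, and

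$$\omega(\varphi(a))\le c_*(a)/2\qquad(0<a\le1). \tag{16}$$

Consider $r=\chi_1(t)\psi_2(\xi_1)+\chi_2(t)g(v)$, $\beta\equiv2$, $x(0)=0$, and

$$\dot x_1=u,\qquad\dot x_2=Lx_2+c_0e^{Lt}\big(\chi_2(t)\psi_2(x_1)-\chi_1(t)\varphi(x_1)\big).$$

Choose $c_0>0$ so small that $c_0e^{2L}\le1$ and the dynamics is $L$-Lipschitz in the norm $|\xi_1|+|\xi_2|$. Boundedness of $x_2$ forces

$$\int\chi_2\psi_2(x_1)\,dt=\int\chi_1\varphi(x_1)\,dt. \tag{17}$$

Conversely, (17) and $|x_1|\le1$ imply admissibility.

For an admissible pair let $a=\max_{[0,1]}|x_1|$. If $a>0$, then $g(v)\ge v$, (16) and (17) give $J\ge c_*(a)-\omega(\varphi(a))>0$. If $a=0$, then $u=0$ on $[1,2]$ by (17), and again $J>0$.

Now let $x_1(t)=\epsilon\min\{t,1-t\}$ on $[0,1]$, $x_1(t)=\operatorname{dist}(t,j^{-1}\mathbb Z)$ on $[1,2]$, and $x_1=0$ afterwards. For large $j$, the intermediate value theorem yields $\epsilon=\epsilon(j)\in\,]0,1[$ satisfying (17), and $\epsilon(j)\to0$. Along these admissible pairs $J\to0$. □

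*Remark 5.2*

(a) For a scalar control, connectedness of the set of minimizers cannot be omitted for any weight. This is Bolza's classical example. Let $g_0$ be continuous on a compact interval $U$, and let $v_0$ lie between two minimizers without being one. Take $\dot x=u-v_0$, $x_0=0$, $\beta=C(1+t)$ with $C$ large, and $r=\chi_1(t)(g_0(v)+\psi_2(\xi))$, with $\chi_1$ as in the last proof. Chattering shows that the infimum is $\min g_0\int\chi_1\widetilde\nu\,dt$. Attaining it would require both $u=v_0$ and $g_0(u)=\min g_0$ on $[0,1]$.

(b) The examples of Theorems 5.1(a), 5.2 and 5.4 satisfy all hypotheses of [4, Theorem 4.1], in the form of [4, Remark 4.1(b)], except convexity of the integrand.

## 6 Application to a Resource Allocation Model

We modify the model of [4, Sect. 5] by giving the consumed share $1-u$ increasing returns:

$$-\int_0^\infty e^{-\rho t+\sigma W_t}\,x(t)\,(1-u(t))^2\,dt\to\min,$$

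$$\dot x=xu,\qquad x(0)=x_0>0,\qquad0\le u\le1,\qquad|x(t)|\le C_*e^{at}.$$

Here $p=2$, $\nu=e^{-a^*t}$, $C_*\ge x_0$ and $0<2a<a^*<\rho<1$. The function $W$ is a Brownian path known in advance, so the problem is deterministic.

Let $\sigma=0$. Since $-(1-u)^2=u-1+u(1-u)$, an integration by parts gives

$$J=-x_0-(1-\rho)\int_0^\infty e^{-\rho t}x\,dt+\int_0^\infty e^{-\rho t}xu(1-u)\,dt.$$

Every admissible trajectory lies below $x^*(t)=\min\{x_0e^t,C_*e^{at}\}$. As in Lemma 5.1(b), controls with values in $\{0,1\}$ approximate $x^*$ from below. The infimum could therefore be attained only with $x=x^*$ and $u(1-u)=0$. But $x=x^*$ requires $u=a$ for large $t$. Hence there is no optimal solution.

Now let $\sigma\ne0$. For almost every path, the hypotheses of Theorem 4.1 hold:

- The weight is rough and has discount rate $\rho$, by Lemma 2.1.
- We have $|r|\widetilde\nu\le\widetilde\nu^2/\nu+\xi^2\nu$, and $\widetilde\nu^2/\nu$ is integrable.
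- The integrand is monotone in $v\in[0,1]$ for each $\xi$.
- The data $A,B,r$ are polynomial, $|f|\le|\xi|$, the majorant is at least $C_*$, and $u\equiv0$ is admissible.

Thus, for every $\sigma\ne0$ and almost every path, an optimal solution exists.

For the same weight and arbitrary state dimension, Theorems 4.2 and 5.2 give the critical discount rates $L/2$ in $\mathcal K_1(L)$ and $L/4$ in $\mathcal K_2(L)$.

## 7 Conclusions

For data that are locally Lipschitz in time and state, the existence theorem of [4] can extend to all quasiconvex integrands only if the weight is rough. In particular, it does not extend for the usual weight $e^{-\rho t}$. For a scalar state and a majorant locally bounded away from zero, roughness is also sufficient. In the plane, an active majorant can destroy existence for every weight. In the classes $\mathcal K_1(L)$ and $\mathcal K_2(L)$, where the majorant is automatic, a rough weight of index $\gamma$ has the critical discount rates $\gamma L$ and $\gamma L/2$.

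Two questions remain open. The critical rate itself is settled only under the conditions of Remark 5.1(a). Moreover, the number of controls in Theorem 5.3 grows as $\rho$ approaches $\alpha L$, and we do not know the threshold for smooth dynamics with a fixed number $m\ge2$ of controls.
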